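# Rotation and Saturation in Affine Autoregressive Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

An affine autoregressive layer models each coordinate as Gaussian given the preceding ones. On non-Gaussian data this can cost a Kullback–Leibler (KL) loss proportional to the dimension $n$. We show that one Haar rotation removes the dependence on dimension. For every distribution with average variance $v$ and average Fisher information $J$ per coordinate, a single affine autoregressive layer applied to the rotated data achieves an expected **total** loss of at most $\log(vJ)$. No independence, log-concavity or padding is needed. As $vJ$ grows, the bound is optimal within a factor of two, even if the rotation is optimized. If the coordinates are generated in $L$ blocks, the loss per dimension is at most $(\frac1{2L}+\frac1n)\log(vJ)$, and the constant $\frac12$ is sharp. The proof rests on a recursion, derived from Haar invariance, that bounds the non-Gaussianity of each coordinate by the decrease it causes in the log posterior variance. The recursion also gives rates for layer-wise trained coupling flows and for Bayesian linear regression with arbitrary priors.

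## 1 Introduction

Normalizing flows fit a density by mapping the data invertibly to a standard Gaussian. Many are built from affine autoregressive layers, which shift and rescale each coordinate as a function of the earlier ones [1, 2, 3]. One such layer represents only distributions with Gaussian conditionals [4], and every coordinate that violates this restriction adds to the loss. Practical models therefore stack layers and mix the coordinates in between, by permutations or rotations [5, 6].

How much non-Gaussianity do affine layers with random rotations remove? Draxler, Schnörr and Köthe [7] split the KL loss into a mean and covariance part and a non-Gaussian part. They proved a rate for the first part in Haar-rotated coupling flows and left the second open. To our knowledge, no bound sublinear in the dimension was known for the loss of one affine autoregressive layer on general data.

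We answer the question for autoregressive layers and their block versions, using Haar averaging, as in the theory of orthogonal initialization. Guillen and Gerken [8], building on Day, Kahn and Roberts [9], average over Haar matrices to obtain layer-wise recursions for the non-Gaussian corrections of a network. The normalized corrections saturate with depth instead of accumulating. A similar structure appears along the $n$ steps of an autoregressive model. Posteriors of general data can be far from Gaussian, so we use an exact integration by parts on the sphere. The result is a recursive inequality for entropies, and it telescopes.

**Limitations.** The bounds concern the population loss with exact conditional means and variances. We do not bound the network size, Lipschitz constants or sample size needed to learn these functions. The total loss is bounded but does not tend to zero, which is unavoidable for a single layer. For coupling flows with a fresh rotation in each block, we control random marginals and the latent Wasserstein distance, but not the full KL loss.

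The contributions are as follows.

- We bound the entropic non-Gaussianity of a random projection of any square-integrable vector by the decrease of its log posterior variance (Theorem 4.1).
- We deduce a dimension-free loss bound for one rotated affine layer, a version for block generation, and nearly matching lower bounds (Theorems 4.2 and 4.3).
- We apply the recursion to dequantized discrete data, to the coupling architecture of Ref. [7], and to Bayesian regression (Section 5). For every distribution of $32\times32$ 8-bit colour images, the bound is below 30 bits per image.

## 2 Related work

Affine coupling flows are universal in the weak sense [10] and in Wasserstein distance [11]. These statements do not control the KL loss. Ref. [11] also represents Gaussian targets at constant depth. Well-conditioned approximations exist for log-concave targets padded with Gaussian coordinates [12]. Ref. [13] proves convergence of layer-wise training in a criterion weaker than KL, without a rate.

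That most projections of a high-dimensional vector are nearly Gaussian goes back to Refs. [14, 15]. It requires a concentrated norm and nearly orthogonal independent copies. Reeves [16] proved an entropic version for noisy projections, whose error for one projection of a product measure is of order $n^{-1/4}$. We need neither hypothesis, and we bound the sum of the errors over all $n$ successive conditional laws.

Two ingredients are borrowed. The derivative formulas for quantiles and tail expectations in Section 4.1 are known in risk theory [17, 18]. Charging the error of a parallel block to a monotone entropy profile is familiar from masked diffusion models [19, 20].

The closest argument is that of Reeves and Pfister [21] in compressed sensing. They reveal random measurements one at a time and compare each with a Gaussian whose variance is set by the posterior. For i.i.d. signals with bounded fourth moment, their accumulated error is a fractional power of the dimension. We adopt their sequential viewpoint. The new ingredient is the one-step inequality, which holds for arbitrary distributions and sums to a dimension-free quantity.

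## 3 Rotated autoregressive flows

Logarithms are natural, $h$ denotes differential entropy, and $\gamma_n=N(0,I_n)$. Let $X\sim\mu$ be a vector in $\mathbb R^n$ with density $p$, finite second moment and finite entropy. Let $Q\in\mathrm O(n)$ be an independent Haar matrix with rows $\theta_1,\dots,\theta_n$, and put $Y=QX$.

Partition $\{1,\dots,n\}$ into consecutive blocks, and let $s(j)$ be the first index of the block containing $j$. An *affine model* is a law for $X$ under which the variables

$$
\frac{Y_j-m_j(Y_{<s(j)})}{r_j(Y_{<s(j)})},\qquad j=1,\dots,n,
$$

are independent standard Gaussians. The measurable functions $m_j$ and $r_j>0$ may depend on $Q$. Blocks of size one give a single affine autoregressive layer. With $L$ blocks, sampling takes $L$ sequential steps.

We track the posterior variance per remaining coordinate and two entropies:

$$
v_j=\frac{\operatorname{tr}\operatorname{Cov}(X\mid Q,Y_{<j})}{n-j+1},\qquad
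g_j=\tfrac12\mathbb E\log(2\pi e\,v_j),\qquad
h_j=h(Y_j\mid Q,Y_{<j}).
$$

Given $X$ and $\theta_{<j}$, each later row is uniform on the unit sphere orthogonal to $\theta_{<j}$. The conditional law of $X$ given $(Q,Y_{<j})$ depends on $Q$ only through $\theta_{<j}$.

Our model $\nu_Q$ uses the conditional mean and one scale per block:

$$
m_j=\mathbb E[Y_j\mid Q,Y_{<s(j)}],\qquad r_j^2=v_{s(j)}.
$$

For $s=s(j)$, averaging over $\theta_j$ gives $\mathbb E[(Y_j-m_j)^2\mid\theta_{<s},Y_{<s}]=v_s$. The expected negative log-likelihood of coordinate $j$ is therefore $g_{s(j)}$. Since $\sum_jh_j=h(X)$,

$$
\mathbb E_Q\,\mathrm{KL}(\mu\|\nu_Q)=\sum_{j=1}^n\big(g_{s(j)}-h_j\big).\tag{1}
$$

Gibbs' inequality gives $h_j\le g_j$, and $\mathbb Ev_j\le v_1$ gives $g_j\le g_1$. As $\sum_jh_j$ is finite, all the $h_j$ and $g_j$ are finite.

The bounds will involve only the two ends of the sequence, through

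$$
\Lambda=2(g_1-h_n).
$$

When the Fisher information $I(X)=4\int|\nabla\sqrt p|^2$ is finite, Appendix A shows that

$$
\Lambda\le\log\kappa,\qquad \kappa:=\frac{\operatorname{tr}\operatorname{Cov}(X)}{n}\cdot\frac{I(X)}{n}.\tag{2}
$$

For example, let $X=X_0+\sigma G$ with independent $G\sim\gamma_n$ and arbitrary square-integrable $X_0$. Then $I(X)\le n/\sigma^2$, so $\kappa\le1+\operatorname{tr}\operatorname{Cov}(X_0)/(n\sigma^2)$.

### 3.1 The fourth cumulant

The mechanism is already visible in the Weingarten formula [22] that underlies Ref. [8]. Suppose for this paragraph that $n\ge2$ and that $X$ is centred with finite fourth moment. The fourth-order Weingarten functions satisfy $\mathcal W[1,1]+2\mathcal W[2]=1/(n(n+2))$. Averaging over both $X$ and $Q$ gives

$$
\mathbb EY_1^4=3\,\mathbb EY_1^2Y_2^2=\frac{3\,\mathbb E|X|^4}{n(n+2)},
\qquad\text{so}\qquad
\mathbb EY_1^4-3v_1^2=3\operatorname{Cov}(Y_1^2,Y_2^2).
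$$

A coordinate can thus have a fourth cumulant only by revealing information about the later coordinates. The next section establishes a relation of this kind for the whole distribution.

## 4 The entropy recursion

### 4.1 One step

We state the inequality for Haar directions and for Gaussian directions. The second case is used in Section 5.3.

**Theorem 4.1.** *Let $Z$ be a non-constant random vector in $\mathbb R^m$ with finite second moment. Let $Z$, $\theta$ and $\xi\sim N(0,1)$ be independent, and consider either of the following settings.*

*(a) $m\ge2$, $\theta$ is uniform on the unit sphere, $Y=\theta\cdot Z$, and*
$$v=\frac{\operatorname{tr}\operatorname{Cov}(Z)}m,\qquad v_+=\frac{\operatorname{tr}\operatorname{Cov}(Z\mid\theta,Y)}{m-1}.$$

*(b) $\theta\sim\gamma_m$, $Y=\theta\cdot Z+\xi$, and*
$$v=1+\operatorname{tr}\operatorname{Cov}(Z),\qquad v_+=1+\operatorname{tr}\operatorname{Cov}(Z\mid\theta,Y).$$

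*Then*

$$
0\le\tfrac12\log(2\pi e\,v)-h(Y\mid\theta)\le\log v-\mathbb E\log v_+.\tag{3}
$$

*Proof.* We may assume $\mathbb EZ=0$. Then $\mathbb EY^2=v$, and the first inequality is the maximum-entropy property of the Gaussian.

For the second inequality, we first add noise in case (a). For $\sigma>0$ and $P=I-\theta\theta^\top$, replace $Y$, $v$ and $v_+$ by

$$
Y^\sigma=\theta\cdot Z+\sigma\xi,\qquad v^\sigma=v+\sigma^2,\qquad
v_+^\sigma=\sigma^2+\frac{\operatorname{tr}\big(P\operatorname{Cov}(Z\mid\theta,Y^\sigma)\big)}{m-1}.\tag{4}
$$

We drop the superscripts until Step 4. In case (b), set $\sigma=1$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\varphi_\sigma$ for the density of $\sigma\xi$.

*Step 1: differentiating a tail expectation.* For every fixed $\theta\in\mathbb R^m$, the variable $Y$ has the positive density $p_\theta(y)=\mathbb E\varphi_\sigma(y-\theta\cdot Z)$. Fix $u\in(0,1)$ and define the quantile $q=q_\theta(u)$ by

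$$\mathbb E\,\Phi\big((q-\theta\cdot Z)/\sigma\big)=u.$$

By dominated convergence and the implicit function theorem, $q$ is $C^1$ in $\theta$, with

$$
\nabla_\theta q=\frac{\mathbb E[Z\varphi_\sigma(q-\theta\cdot Z)]}{p_\theta(q)}=\mathbb E[Z\mid\theta,Y=q].
$$

Consider the vector field

$$
F(\theta)=\mathbb E[Z\,\mathbf 1\{Y>q\}\mid\theta]=\mathbb E_Z\big[Z\,\Phi\big((\theta\cdot Z-q)/\sigma\big)\big].
$$

It is bounded by $\mathbb E|Z|$. It is $C^1$ because $\mathbb E|Z|^2<\infty$, and its Jacobian is

$$
DF(\theta)=\mathbb E_Z\big[Z(Z-\nabla_\theta q)^\top\varphi_\sigma(q-\theta\cdot Z)\big]
=p_\theta(q)\operatorname{Cov}(Z\mid\theta,Y=q).\tag{5}
$$

*Step 2: averaging over the direction.* In case (a), the divergence theorem on the sphere gives

$$\mathbb E_\theta\operatorname{tr}(P\,DF)=(m-1)\,\mathbb E_\theta[\theta\cdot F].$$

In case (b), Gaussian integration by parts gives $\mathbb E_\theta\operatorname{tr}DF=\mathbb E_\theta[\theta\cdot F]$. This is justified by a cutoff and monotone convergence, since $F$ is bounded and $\operatorname{tr}DF\ge0$.

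In both cases, integrating over $\xi$ gives $\mathbb E[\sigma\xi\,\mathbf 1\{Y>q\}\mid\theta]=\sigma^2p_\theta(q)$. Combining these identities with (5), we obtain for every $u\in(0,1)$

$$
\mathbb E_\theta\big[p_\theta(q_\theta(u))\,v_+(\theta,q_\theta(u))\big]
=\mathbb E\big[Y\,\mathbf 1\{Y>q_\theta(u)\}\big]
=\mathbb E_\theta\int_u^1q_\theta(w)\,dw.\tag{6}
$$

Here $v_+(\theta,y)$ is the value of $v_+$ at $Y=y$. The last integral is nonnegative, because $q_\theta$ is increasing and has mean zero.

*Step 3: passing to entropy.* Put $\iota(u)=\varphi(\Phi^{-1}(u))$ and

$$
W(\theta,u)=\frac{p_\theta(q_\theta(u))\,v_+(\theta,q_\theta(u))}{\iota(u)}.
$$

Let $\zeta$ be an independent standard Gaussian and $S=q_\theta(\Phi(\zeta))$. Then $(\theta,S)$ has the law of $(\theta,Y)$. Divide (6) by $\iota(u)$, integrate over $u$, and substitute $u=\Phi(t)$. Since $\mathbb ES=0$,

$$
\mathbb E_\theta\int_0^1W\,du
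=\int_{\mathbb R}\mathbb E\big[S\,(\mathbf 1\{\zeta>t\}-\mathbf 1\{0>t\})\big]\,dt
=\mathbb E[S\zeta]\le\sqrt v.
$$

Fubini's theorem applies because $\mathbb E|S\zeta|<\infty$, and the last step is Cauchy–Schwarz. On the other hand,

$$
\mathbb E_\theta\int_0^1\log W\,du=-h(Y\mid\theta)+\mathbb E\log v_++\tfrac12\log(2\pi e),
$$

and each term is finite because $\sigma>0$. By Jensen's inequality this expression is at most $\frac12\log v$. Rearranging gives (3) in case (b), and in case (a) for the noisy quantities (4).

*Step 4: removing the noise in case (a).* We restore the superscripts. Given $(\theta,Y)$, the variable $Y^\sigma$ is independent of $Z$, and $\operatorname{Cov}(Z\mid\theta,Y)$ is supported on $\theta^\perp$. The law of total covariance therefore gives $v_+^\sigma\ge\mathbb E[v_+\mid\theta,Y^\sigma]$. By Jensen's inequality, $\mathbb E\log v_+^\sigma\ge\mathbb E\log v_+$.

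As $\sigma\to0$, the pair $(\theta,Y^\sigma)$ converges in law to $(\theta,Y)$, and $\mathbb E(Y^\sigma)^2\to\mathbb EY^2$. Lower semicontinuity of the KL divergence from $\operatorname{law}(\theta)\otimes\gamma_1$ gives $\limsup_{\sigma\to0} h(Y^\sigma\mid\theta)\le h(Y\mid\theta)$. Hence (3) passes to the limit. ∎

### 4.2 Saturation

**Theorem 4.2.** *If every block has at most $b$ coordinates, then*

$$
\mathbb E_Q\,\mathrm{KL}(\mu\|\nu_Q)\le\frac{b+1}{2}\,\Lambda.
$$

*In particular, one affine autoregressive layer satisfies $\mathbb E_Q\,\mathrm{KL}(\mu\|\nu_Q)\le\log\kappa$ in every dimension.*

*Proof.* Fix $j<n$ and condition on $(\theta_{<j},Y_{<j})$. The component of $X$ orthogonal to $\theta_{<j}$ lies in a space of dimension $n-j+1$. The row $\theta_j$ is conditionally independent of this component and uniform on the unit sphere of that space. Theorem 4.1(a) applies with $v=v_j$ and $v_+=v_{j+1}$. Taking expectations yields the recursion

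$$
0\le g_j-h_j\le2\,(g_j-g_{j+1}),\qquad j<n.\tag{7}
$$

In particular, $g_j$ is nonincreasing. Summing (7) and using $g_n\ge h_n$,

$$
\sum_{j=1}^n(g_j-h_j)\le2(g_1-g_n)+(g_n-h_n)\le\Lambda.
$$

A block $\{s,\dots,t\}$ contributes at most $(b-1)(g_s-g_t)$ to $\sum_j(g_{s(j)}-g_j)$. By monotonicity, this sum is at most $(b-1)(g_1-g_n)\le(b-1)\Lambda/2$. Adding the two bounds and using (1) and (2) proves the claim. ∎

By Markov's inequality, a single draw of $Q$ achieves the bound multiplied by $1/\delta$ with probability at least $1-\delta$. Taking $b=\lceil n/L\rceil$ gives

$$
\frac1n\,\mathbb E_Q\,\mathrm{KL}(\mu\|\nu_Q)\le\Big(\frac1{2L}+\frac1n\Big)\log\kappa.
$$

The next theorem shows that optimizing the rotation, the conditioners or the block sizes cannot improve much on this in the worst case. It also shows that permutations cannot replace the rotation.

**Theorem 4.3.** *Let $K\ge2$. In each of the following cases there is a distribution $\mu$ with $\kappa\le K$ for which every affine model $\nu$ obeys the stated bound.*

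*(i) If the first block has size $b$, then for every $Q\in\mathrm O(n)$,*
$$\mathrm{KL}(\mu\|\nu)\ge\frac b2\log K-(b+1)\frac{\log(eK)}K.$$

*(ii) If some block has size $b$, $\delta\in(0,1)$, and $K$ is large enough in terms of $n$ and $\delta$, then for every $Q\in\mathrm O(n)$,*
$$\mathrm{KL}(\mu\|\nu)\ge\frac{b-\delta}2\log K-C(n,\delta).$$

*(iii) For every partition and every permutation matrix $Q$,*
$$\mathrm{KL}(\mu\|\nu)\ge n\Big(\frac12\log K-\frac{2\log(eK)}K\Big).$$

*Proof.* See Appendix B. ∎

For any fixed partition with largest block $b$, the worst-case coefficient of $\log\kappa$ therefore lies between $b/2$ and $(b+1)/2$.

## 5 Applications

### 5.1 Dequantized data

Flows are usually fitted to discrete data after adding uniform noise. The Fisher information is then infinite, but $\Lambda$ can be bounded with no assumption on the data.

**Theorem 5.1.** *Let $X_0$ have any distribution on $\{0,\dots,N-1\}^n$. Let $X=X_0+U$, with $U$ independent and uniform on $[0,1]^n$. Then one rotated affine autoregressive layer satisfies*

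$$
\mathbb E_Q\,\mathrm{KL}(\mu\|\nu_Q)\le\log\big(\pi e\,nN^2/2\big).
$$

*Proof.* Each coordinate lies in $[0,N]$, so $v_1\le N^2/4$. A density $f$ on the line has entropy at least $-\log\|f\|_\infty$. Apply this to the conditional densities on lines parallel to $\theta_n$, and use Jensen's inequality:

$$
h_n\ge-\log\mathbb E_\theta\int_{\theta^\perp}\operatorname*{ess\,sup}_t\,p(x+t\theta)\,dx.
$$

The density $p$ is a convex combination of indicators of unit cubes. The projection of such a cube onto $\theta^\perp$ has volume $\|\theta\|_1\le\sqrt n$. Hence $h_n\ge-\frac12\log n$ and $\Lambda\le\log(2\pi e\,nN^2/4)$. Theorem 4.2 with $b=1$ gives the result. ∎

For $n=3072$ and $N=256$ the bound is below 30 bits per image, or $0.01$ bits per dimension. For comparison, take independent pixels uniform on $\{0,255\}$. Each dequantized pixel has entropy $\log2$ and variance at least $255^2/4$. Without rotation, every affine layer then loses more than 8 bits per dimension, in any pixel order.

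### 5.2 Coupling flows with independent rotations

We turn to the architecture of Ref. [7], allowing any split into $k\ge1$ passive and $m=n-k\ge1$ active coordinates. Block $\ell$ applies a fresh Haar rotation. It then standardizes each active coordinate by its conditional mean and variance given the passive ones, which is the loss-minimizing affine coupling [23]. Let $\mu_\ell$ be the law after $\ell$ blocks, and set

$$
D_\ell=\mathrm{KL}(\mu_\ell\|\gamma_n),\qquad
D^{(k)}(\mu)=\mathbb E_Q\,\mathrm{KL}\big(\operatorname{law}((QX)_{\le k}\mid Q)\,\big\|\,\gamma_k\big).
$$

The quantity $D^{(k)}$ includes all the non-Gaussianity of a random $k$-dimensional marginal.

**Theorem 5.2.** *For every input with $D_0<\infty$,*

$$
\frac1L\sum_{\ell=0}^{L-1}\mathbb E\,D^{(k)}(\mu_\ell)\le\frac{(k+1)D_0}{mL},
\qquad
\frac1L\sum_{\ell=1}^{L}\mathbb E\,W_2^2(\mu_\ell,\gamma_n)\le\frac{2(k+1)D_0}{mL}+2m.
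$$

*Proof.* Consider one block with input $X\sim\mu$ of finite KL loss. Such an input has finite second moment and finite entropy. Put

$$
w=\frac{\mathbb E|X|^2}{n},\qquad c=\frac w2+\frac12\log(2\pi),\qquad
e_j=c-g_j=\tfrac12\big(w-1-\mathbb E\log v_j\big).
$$

The $e_j$ are nondecreasing by (7), and $e_1\ge0$ because $v_1\le w$. For fixed $Q$, the change-of-variables formula shows that the block lowers the loss by

$$
\Delta=\frac12\sum_{j>k}\Big(\mathbb EY_j^2-1-\mathbb E\log\operatorname{Var}(Y_j\mid Y_{\le k})\Big)\ge0.
$$

These $m$ conditional variances have arithmetic mean $v_{k+1}$. Concavity of the logarithm gives $\mathbb E_Q\Delta\ge m\,e_{k+1}$. By (7),

$$
D^{(k)}(\mu)=\sum_{j\le k}(c-h_j)\le\sum_{j\le k}(2e_{j+1}-e_j)
=\sum_{j=2}^{k+1}e_j+e_{k+1}-e_1\le(k+1)\,e_{k+1}.
$$

Thus $\mathbb E_Q\Delta\ge\frac m{k+1}D^{(k)}(\mu)$. The decrements of all blocks sum to at most $D_0$, which proves the first bound.

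For the second bound, couple the passive coordinates of the output optimally to $\gamma_k$, and use Talagrand's inequality $W_2^2(\cdot,\gamma_k)\le2\,\mathrm{KL}(\cdot\|\gamma_k)$ [24]. The block leaves these coordinates unchanged, so the expected cost is at most $2D^{(k)}(\mu)$. Each active coordinate has second moment one. Pairing them with an independent standard Gaussian costs $2m$. Now apply the first bound. ∎

With the usual half split, the first bound is $(1+2/n)D_0/L$. If $m=\lceil\sqrt{nD_0/L}\,\rceil$ lies between $1$ and $n-1$, the second bound gives a squared Wasserstein error per coordinate of at most $4\sqrt{D_0/(nL)}+2/n$.

### 5.3 Bayesian linear regression

Let $\beta\in\mathbb R^d$ have any prior with finite second moment. We observe $y_j=\theta_j\cdot\beta+\xi_j$, with independent $\theta_j\sim\gamma_d$ and $\xi_j\sim N(0,1)$. Let $\hat\beta_j$ be the posterior mean and $V_j$ the trace of the posterior covariance after $j$ observations.

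**Theorem 5.3.** *For every prior, dimension $d$ and sample size $t$,*

$$
0\le\frac12\sum_{j=0}^{t-1}\mathbb E\log(1+V_j)-I(\beta;y_{\le t}\mid\theta_{\le t})
\le\log(1+V_0)-\mathbb E\log(1+V_t).
$$

*Proof.* Apply Theorem 4.1(b) to the posterior after $j$ observations. If that posterior is a point mass, (3) holds trivially. Take expectations, sum over $j$, and use

$$I(\beta;y_{\le t}\mid\theta_{\le t})=\sum_{j=1}^t\Big(h(y_j\mid y_{<j},\theta_{\le j})-\tfrac12\log(2\pi e)\Big).\qquad∎$$

The middle expression is the expected cumulative excess log-loss of the Gaussian forecasts $N(\theta_{j+1}\cdot\hat\beta_j,\,1+V_j)$ over the exact Bayesian forecasts. It is at most $\log(1+V_0)$ over an unlimited horizon, however multimodal the prior is. Unlike Ref. [21], which treats i.i.d. priors, we keep the expectation outside the logarithm.

## Appendix A: The Fisher information bound

Stam's inequality [25] states that a density $f$ on $\mathbb R$ with finite variance and finite Fisher information satisfies $h(f)\ge\frac12\log(2\pi e/I(f))$. Apply it to the conditional density of $Y_n$ given $(Q,Y_{<n})$. The score of this density is $\theta_n\cdot\nabla\log p(X)$, so its Fisher information has expectation

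$$\mathbb E\big(\theta_n\cdot\nabla\log p(X)\big)^2=I(X)/n.$$

Jensen's inequality gives $h_n\ge\frac12\log\big(2\pi e\,n/I(X)\big)$. Since $g_1=\frac12\log(2\pi e\,v_1)$, this proves (2).

## Appendix B: Proof of Theorem 4.3

We use two standard facts. Fisher information is convex in the density. Also, a vector in $\mathbb R^b$ with covariance $\Sigma$ has cross-entropy at least $\frac12\log\det(2\pi e\Sigma)$ against every Gaussian.

### B.1 Parts (i) and (iii)

Put $\eta=1/K$ and $\tau^2=K^2-K+1$, and take

$$\mu=(1-\eta)\,N(0,I_n)+\eta\,N(0,\tau^2I_n).$$

This law is rotation invariant. Its covariance is $KI_n$ and its Fisher information is at most $n$, so $\kappa\le K$. Conditioning on the mixture component gives

$$
h(Y_{\le b})\le\frac b2\log(2\pi e)+\eta b\log\tau+\eta\log\frac e\eta.
$$

Under every affine model the first block is Gaussian, so its cross-entropy is at least $\frac b2\log(2\pi eK)$. The total KL loss is at least the loss of this marginal. Since $\tau\le K$, part (i) follows.

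For (iii), take the product of $n$ copies of the one-dimensional mixture. Again $\kappa\le K$. After any permutation, each conditional law equals the one-dimensional mixture. Each coordinate therefore contributes at least the bound in (i) with $b=1$.

### B.2 Part (ii)

Let the block be $\{s+1,\dots,s+b\}$. Put $\sigma^2=3/K$ and $M=\lceil\sigma^{-s-\delta}\rceil$. Constants $C$ depend only on $n$ and $\delta$, and $\sigma$ is small. Draw independent centres $c_1,\dots,c_M\sim N(0,(1-\sigma^2)I_n)$ and set

$$\mu=\frac1M\sum_{i=1}^MN(c_i,\sigma^2I_n).$$

*Choice of the centres.* Let $t(y)=\operatorname{sign}(y)\mathbf 1\{|y|>1\}$. For fixed $Q$ and $j>s$, let $T(Q,j)$ be the total variation distance between the laws of $(Y_{\le s},t(Y_j))$ under $\mu$ and under $\gamma_n$. Write $f$ for the density of the second law.

The density of the first law is an average of $M$ independent terms with values in $[0,\sigma^{-s}]$ and mean $f$. Its variance is at most $\sigma^{-s}f/M$. Since $\sqrt f$ is integrable, $\mathbb E\,T(Q,j)\le C\sigma^{\delta/2}$.

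Changing one centre changes $T$ by at most $1/M$. The bounded differences inequality [26] gives

$$\mathbb P\big(T>\mathbb ET+\sigma^{\delta/4}\big)\le\exp(-2M\sigma^{\delta/2})\le\exp(-2\sigma^{-\delta/2}).$$

With probability at least $1/2$ we also have $M^{-1}\sum_i|c_i|^2\le2n$. On this event $\kappa\le(2+\sigma^2)/\sigma^2\le K$. Comparing the Gaussian components one by one gives $|T(Q,j)-T(Q',j)|\le C\|Q-Q'\|/\sigma$.

The group $\mathrm O(n)$ has a $\sigma^2$-net of size at most $(C/\sigma^2)^{n^2}$. By a union bound, there are centres for which $\kappa\le K$ and

$$T(Q,j)\le\varepsilon:=C\sigma^{\delta/4}\qquad\text{for all }Q\text{ and all }j>s.$$

Fix these centres. Note that $\varepsilon\log(1/\sigma)\le C$.

*The loss.* Fix $Q$ and an affine model. We bound its cross-entropy on three groups of coordinates. Every conditional variance of $Y_j$ given earlier coordinates is at least $\sigma^2$, because $Y_j$ contains independent noise of that variance.

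1. **The first $s$ coordinates.** Their cross-entropy is at least $h(Y_{\le s})$. Their density $\rho$ is at most $\sigma^{-s}$. The standard Gaussian density is at most one, so $\{\rho>2\}$ has $\rho$-probability at most $2\varepsilon$. Hence $h(Y_{\le s})\ge-\log2-2\varepsilon s\log(1/\sigma)\ge-C$.

2. **The block.** The conditional law of $t(Y_j)$ given $Y_{\le s}$ is on average within total variation $2\varepsilon$ of its law under $\gamma_n$. Since $\Phi(-1)>0.15$, Markov's inequality shows that, outside a set of probability $40\varepsilon$, both $Y_j>1$ and $Y_j<-1$ have conditional probability at least $0.1$. There the conditional variance is at least $0.1$. Each coordinate of the block thus has cross-entropy at least $-C-C\varepsilon\log(1/\sigma)\ge-C$.

3. **The remaining $n-s-b$ coordinates.** Each has cross-entropy at least $\log\sigma$.

Finally, $h(X)\le\log M+n\log\sigma+C$. Subtracting this from the total cross-entropy,

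$$
\mathrm{KL}(\mu\|\nu)\ge(n-s-b)\log\sigma-\log M-n\log\sigma-C\ge(b-\delta)\log\frac1\sigma-C.
$$

Since $\sigma^2=3/K$, this is the claimed bound. ∎
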